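# Excitatory elapsed time networks with strong learning: convergence to equilibrium for generic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the elapsed time model with space and learning of Torres and Salort. The firing rate is excitatory and smooth in the stimulation, and the learning rule increases with both activities, as the Hebbian rule does. The connectivity parameter and the initial kernel may be arbitrarily large, and no symmetry is assumed. We add a constant $h$ to the input and prove that, for given initial data, the solution converges to a stationary state for all but countably many $h$, with rate $t^{-1/3}$ on average in $h$. This holds when the synapses are slow compared with the neurons, and for instantaneous synapses when learning is slow and the input saturates most of the network. It also holds, with any input, for the slow learning limit system. That system may have a continuum of solutions and no continuous one. Our result concerns the solution selected by a vanishing synaptic time, which we prove to be unique for all but countably many $h$. Examples for the limit system show that exceptional values of $h$ occur, and that solutions can approach a discontinuous pattern no faster than $t^{-2}$.

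## 1 Introduction

The elapsed time model describes a population of neurons through the distribution of the time since their last discharge. For one homogeneous population with a weak non-linearity, relaxation to equilibrium was proved by Pakdaman et al. in [11, 12], Mischler and Weng in [10], Cañizo and Yoldaş in [3] and Cáceres et al. in [2]. Perthame et al. in [13] removed the smallness condition for inhibitory networks without delay. Under strong excitation, solutions may be non-unique, jump or oscillate, see [12, 14, 15].

Torres and Salort in [16] placed such a population at each point of a domain and let the connectivity kernel evolve by a learning rule. Their theorems on well-posedness, convergence to equilibrium and slow learning require weak interconnections, under which the network has one stationary state and forgets its past. They asked what happens for strong connectivity and for large inputs, and they conjectured that the slow learning limit converges to equilibrium for every value of the connectivity parameter. We know of no published result on these questions; see also the survey [4]. Here we address them for excitatory networks.

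Let $\Omega\subset\mathbb R^d$ be a bounded domain with $|\Omega|=1$, and let $n(t,s,x)$ be the density of neurons with elapsed time $s$ and position $x$. On the time scale of learning, the system is

$$
\begin{cases}
\varepsilon\partial_t n+\partial_s n+p(s,S(t,x))\,n=0,\\
N(t,x):=n(t,0,x)=\int_0^\infty p(s,S(t,x))\,n\,ds,\\
S=X+I(x)+h,\qquad \tau\partial_tX=-X+\int_\Omega w(t,x,y)N(t,y)\,dy,\\
\partial_tw=-w+\gamma\,G(N(t,x),N(t,y)),
\end{cases}\tag{1}
$$

with initial data $n_0,w_0$ and, if $\tau>0$, $X_0$. Here $N$ is the activity, $S$ the stimulation, $w$ the connectivity kernel, $\gamma>0$ the connectivity parameter and $I+h$ the input. The mass $g(x)=\int_0^\infty n\,ds$ is conserved. The case $\tau=0$ is the model of [16], and $\tau>0$ adds the exponential synaptic delay of [11].

For a constant $S$, the stationary activity and density of mass one are

$$
F(S)=\Big(\int_0^\infty e^{-\int_0^sp(u,S)du}\,ds\Big)^{-1},\qquad m_S(s)=F(S)\,e^{-\int_0^sp(u,S)du}.\tag{2}
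$$

When $\varepsilon=0$ we set $n=g\,m_S$. The case $\varepsilon=\tau=0$ is the *limit system* of [16],

$$
N=gF(S),\qquad S=\int_\Omega wN\,dy+I+h,\qquad \partial_tw=-w+\gamma G(N(t,x),N(t,y)).\tag{3}
$$

All these systems have the same stationary states. They are $n^*=g\,m_{S^*}$, $N^*=gF(S^*)$ and $w^*=\gamma G(N^*(x),N^*(y))$, where $S^*\in L^\infty(\Omega)$ solves

$$
S^*=\mathcal X[S^*]+I+h,\qquad \mathcal X[S^*](x):=\gamma\int_\Omega G(N^*(x),N^*(y))\,N^*(y)\,dy.\tag{4}
$$

We make the following hypotheses throughout. All functions are Borel.

**(H1)** $p_*\mathbf 1_{\{s>s_*\}}\le p\le p_\infty$ for some $p_*,s_*>0$. The rate $p$ is $C^2$ in $S$, with $\partial_Sp$ and $\partial_S^2p$ bounded and $\partial_Sp\ge0$.

**(H2)** $G\in C^2([0,\infty)^2)$ is non-negative, and $\partial_1G,\partial_2G>0$ on $(0,\infty)^2$.

**(H3)** $I,g,w_0,X_0$ are bounded, $\inf g>0$ and $n_0,w_0,X_0\ge0$. The function $n_0(\cdot,x)$ has bounded variation, uniformly in $x$.

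Examples are $p=\varphi(S)\mathbf 1_{\{s>s_*\}}$, with $\varphi$ a sigmoid bounded away from zero, and the Hebbian rule $G(a,b)=ab$. By (H1), $F$ is non-decreasing, bounded away from zero, and has two bounded derivatives. Whatever $S$ is, we have $0\le N\le p_\infty\|g\|_\infty$. Hence there is a constant $X_\infty$, independent of $\varepsilon,\tau,I,h$, such that $0\le w(t,x,y)N(t,y)\le X_\infty$ and $0\le X\le X_\infty$. We measure the sensitivity of the network around its input by

$$
\ell(x)=\sup\{\partial_Sp(s,I(x)+z):\ s\ge0,\ |z|\le2X_\infty+5\},\qquad \kappa=\int_\Omega\ell\,dx .
$$

The letters $C,c$ denote positive constants that depend only on $p,G,\gamma$ and the bounds on $g,n_0,w_0,X_0$. They never depend on $\varepsilon,\tau,I,h$. For a sufficiently small constant $c_0$ of this kind, we consider two regimes.

**(A)** *Slow synapses:* $0<\tau\le1$ and $0\le\varepsilon\le c_0\tau$.

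**(B)** *Instantaneous synapses:* $\tau=0$, $0\le\varepsilon\le c_0$ and $\kappa\le c_0$.

In both regimes, and for every $\gamma$, we prove convergence to a stationary state for all but countably many $h\in(0,1)$ (Theorem 2). For the limit system we need no condition on $\gamma$, $w_0$ or $I$ beyond (H3). Outside a countable set of $h$, the limit $\tau+\varepsilon/\tau\to0$ selects one global solution of (3), the approximation is uniform in time, and this solution converges to equilibrium (Theorem 3). Under (H1)–(H3), the conjecture of [16] on the limit system is therefore true for the selected solution and generic inputs. It can fail for an exceptional input (Proposition 4).

Energy methods, such as that of Dong and Hopfield in [6], need a symmetric rule of a special form. The closest general results are the generic convergence theorem of Hirsch [8] for strongly monotone semiflows, and its extension to singularly perturbed ordinary differential equations by Wang and Sontag [17]. They do not apply here. Refractoriness destroys the pointwise monotonicity of $N$ in $S$, solutions of (3) jump, and orbits need not be precompact in the uniform norm.

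We first show that suitable time averages of $N$ are monotone in $S$, which yields a comparison principle. We then compare each solution with its own time dilations, and find an input and a time at which most of the network is almost at rest. Frozen at that time, the solution separates forever those with smaller and larger inputs, outside a small set of positions. Comparison with time dilations goes back to Bénilan and Crandall [1] for homogeneous equations. Counting exceptions along an ordered family is an idea of Hirsch, and the separation property is akin to the no-passing rule of Middleton [9].

Section 2 treats well-posedness and Section 3 the comparison principle. Section 4 proves convergence to equilibrium, and Section 5 deals with the limit system. Section 6 contains the examples.

## 2 Well-posedness

We write $\|\cdot\|_1$ for the $L^1$ norm in all variables except time, and $\|\cdot\|$ for the total variation norm of a measure in $s$. We set $K_a(t)=a^{-1}e^{-t/a}$, and $*$ is convolution on $[0,t]$. Given two stimulations $\underline S$ and $\bar S$, a hat denotes the difference of the associated quantities, as in $\hat N=\bar N-\underline N$.

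### 2.1 The linear problem

Let $\varepsilon>0$ and let $S(t)$ be given. The first two lines of (1) define Markov operators $P^S_{t,t'}$ on finite measures: the elapsed time grows at speed $1/\varepsilon$ and is reset at rate $p/\varepsilon$. For an initial probability density $m(0)$, we write $m(t)=P^S_{0,t}m(0)$ and $\nu(t)=\nu[S](t)=\int p(s,S(t))\,m(t,ds)$.

The Doeblin argument of [3] applies to a time-dependent $S$. Count only the neurons that fire exactly once during a period $2\varepsilon s_*$, and do so in its second half. This shows that $P^S_{t,t+2\varepsilon s_*}$ sends every probability to a measure larger than $p_*e^{-2p_\infty s_*}\mathbf 1_{(0,s_*)}ds$. Hence, for some $\lambda\in(0,1]$,

$$
\|P^S_{t,t'}f\|\le Ce^{-\lambda(t'-t)/\varepsilon}\|f\|\qquad\text{if $f$ has zero mass.}\tag{5}
$$

We put $K=K_{\varepsilon/\lambda}$. Duhamel's formula reads

$$
P^{\bar S}_{t,t'}-P^{\underline S}_{t,t'}=\frac1\varepsilon\int_t^{t'}P^{\bar S}_{u,t'}\Delta_uP^{\underline S}_{t,u}\,du,\qquad \Delta_uf=\int\hat p(s,u)\,(\delta_0-\delta_s)\,f(ds),\tag{6}
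$$

where $\hat p(s,u)=p(s,\bar S(u))-p(s,\underline S(u))$.

**Lemma 1.** *Let $d=|\bar S-\underline S|$, and let $\ell$ bound $\partial_Sp$ on an interval containing the values of both stimulations. Then*

$$
\|\hat m(t)\|+|\hat\nu(t)|\le C\ell\,(d+K*d)(t)+Ce^{-\lambda t/\varepsilon}\|\hat m(0)\|,\tag{7}
$$

$$
\|(P^{\bar S}_{t,t'}-P^{\underline S}_{t,t'})f\|\le C\|f\|\,K(t'-t)\int_t^{t'}d(u)\,du\qquad\text{if $f$ has zero mass.}\tag{8}
$$

*If $m(0)=n_0(\cdot,x)/g(x)$, then*

$$
\|m(t)-m(0)\|\le Ct/\varepsilon .\tag{9}
$$

**Proof.** The measure $\Delta_uf$ has zero mass and norm at most $2\ell\,d(u)\|f\|$, so (7) and (8) follow from (5) and (6). Up to a measure of norm $2p_\infty t/\varepsilon$, the density $m(t)$ is the translate of $m(0)$ by $t/\varepsilon$. Thus (9) follows from (H3). ∎

Letting $t\to\infty$ in (7) shows that $S\mapsto m_S$ is Lipschitz. It also shows that (7) holds for $\varepsilon=0$, with right-hand side $C\ell\,d(t)$.

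### 2.2 The non-linear problem

A *path* is a function $S(t,x)$, continuous in $t$ for the supremum norm in $x$, with $-1\le S-I\le X_\infty+2$. Given a path, we solve in turn the equations for $n$, $w$ and $X$ with the prescribed initial data. This defines $N[S]$, $w[S]$, $Y[S]=\int w[S]N[S]\,dy$ and $X[S]$. The *residual* is

$$
R[S]=S-I-X[S],
$$

so that (1) is the equation $R[S]=h$.

Let $\bar\tau=\tau$ in regime (A) and $\bar\tau=1$ in regime (B), and set

$$
\omega(t)=\varepsilon/\bar\tau+e^{-\lambda t/(2\varepsilon)}.
$$

For $\varepsilon=0$, the quotient $\omega/\varepsilon$ means $1/\bar\tau$. The function $\omega$ is non-increasing and $\omega(t)\le e^{\lambda(T-t)/(2\varepsilon)}\omega(T)$ for $t\le T$. Therefore

$$
\int_0^TK(T-t)\Big(1+\frac{T-t}\varepsilon\Big)^2\omega(t)\,dt\le C\omega(T).\tag{10}
$$

**Theorem 1 (Well-posedness).** *Assume (H1)–(H3) and either (A) or (B). For each $h\in[-1,2]$ there is a unique path $S^h$ with $R[S^h]=h$. There is a constant $L\ge2X_\infty$ such that $|\partial_tS^h|\le L\omega/(2\varepsilon)$.*

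**Proof.** For two paths let $d(t)=\|\bar S(t)-\underline S(t)\|_\infty$. By (7), $|\hat N|\le C\ell(x)(d+K*d)$, and so

$$
\|\hat Y\|_\infty\le C\kappa\,(d+K*d)+CK_1*(d+K*d).\tag{11}
$$

In regime (A) we have $\kappa\le C$ and $\hat X=K_\tau*\hat Y$. In regime (B) we have $\kappa\le c_0$ and $\hat X=\hat Y$. In both cases $S\mapsto I+h+X[S]$ is a contraction for the norm $\sup_te^{-\Lambda t}\|\cdot\|_\infty$ when $\Lambda$ is large. It preserves continuity in time, by (7) and (9) applied to $S$ and its time translates. This gives existence and uniqueness.

In regime (A), $|\partial_tS^h|\le X_\infty/\tau$. In regime (B), let $d(t)=\|S^h(t+a)-S^h(t)\|_\infty$. From (7), (9) and $|\partial_tw|\le C$ we get

$$
d\le Ca\,\omega/\varepsilon+C\kappa\,(d+K*d).
$$

Since $K*\omega\le2\omega$ and $\kappa$ is small, it follows that $d\le Ca\,\omega/\varepsilon$. ∎

We call a path, or a function of $t$ alone, *slow* if $|\partial_tS|\le L\omega/\varepsilon$. For $\varepsilon>0$, compare a slow function with the constant $S(t)$ by means of (7) and (10). This gives

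$$
\|m(t)-m_{S(t)}\|+|\nu(t)-F(S(t))|\le C\omega(t),\tag{12}
$$

and consequently, for $t\le t'$,

$$
\|m(t)-m_{S(t')}\|+|\nu(t')-\nu(t)|\le C\omega(t)\Big(1+\frac{t'-t}\varepsilon\Big).\tag{13}
$$

## 3 A comparison principle

### 3.1 The linear case

A larger stimulation produces extra discharges, and refractoriness may then lower the activity. The next lemma shows that the balance is positive when it is measured with a slowly varying weight. The proof combines a response formula of the type used by Gerstner in [7] with a strict form of the classical subadditivity of the renewal function. In this subsection $\varepsilon>0$, and all stimulations act on the same initial density.

**Lemma 2.** *There is $c_1>0$ with the following property. Let $\underline S\le\bar S$ be slow functions on $[0,T]$, let $\theta\ge0$ be bounded, and let $t_0>0$. Assume that $\omega(t_0)\le c_1$ and*

$$
\int_t^TK(t'-t)\,|\theta(t')-\theta(t)|\,dt'\le c_1\theta(t)\qquad\text{for }t_0\le t\le T.\tag{14}
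$$

*Then*

$$
\int_0^T\theta\hat\nu\,dt\ \ge\ c\int_0^T\theta|\hat\nu|\,dt-C\|\theta\|_\infty\int_0^{\min(t_0,T)}(\bar S-\underline S)\,dt .
$$

**Proof.** Let $e(t)=\int\hat p(s,t)\,\underline m(t,ds)$, so that $0\le e\le C(\bar S-\underline S)$. By (6),

$$
\hat\nu(t')=e(t')+\frac1\varepsilon\int_0^{t'}\big\langle p(\cdot,\bar S(t')),\,P^{\bar S}_{t,t'}\Delta_t\underline m(t)\big\rangle\,dt.\tag{15}
$$

Hence $\int_0^T\theta\hat\nu\,dt=\int_0^T\!\int q(t,s)\,\hat p(s,t)\,\underline m(t,ds)\,dt$, where

$$
q(t,s)=\theta(t)+\frac1\varepsilon\int_t^T\theta(t')\big\langle p(\cdot,\bar S(t')),\,P^{\bar S}_{t,t'}(\delta_0-\delta_s)\big\rangle\,dt'.
$$

By (5), $|q|\le C\|\theta\|_\infty$.

For $t\ge t_0$, replace $\theta$ and $\bar S$ in this formula by the constants $\theta(t)$ and $\bar S(t)$. By (5), (8), (14) and slowness, the error is at most $Cc_1\theta(t)$. The result is

$$
\theta(t)\big(1+U_0(u)-U_s(u)\big),\qquad u=(T-t)/\varepsilon .
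$$

Here $U_s(u)$ is the expected number of discharges in $(0,u]$ of a neuron with rate $p(\cdot,\bar S(t))$ and initial elapsed time $s$. Conditioning on its first discharge time $\xi$ gives

$$
1+U_0(u)-U_s(u)=\mathbb E\Big[\mathbf 1_{\{\xi>u\}}\big(1+U_0(u)\big)+\mathbf 1_{\{\xi\le u\}}\big(U_0(u)-U_0(u-\xi)\big)\Big].
$$

The integrand is non-negative. Every interval of length $2s_*$ contains a discharge with probability at least $1-e^{-p_*s_*}$, so the integrand is at least this number when $\xi>2s_*$. That event has probability at least $e^{-2p_\infty s_*}$. For $c_1$ small we obtain $q(t,s)\ge c\,\theta(t)$ when $t\ge t_0$.

With $t_1=\min(t_0,T)$, we have shown that

$$
\int_0^T\theta\hat\nu\ge c\int_{t_1}^T\theta e-C\|\theta\|_\infty\int_0^{t_1}e .
$$

Formula (15) also gives $|\hat\nu|\le e+CK*e$. By Fubini's theorem and (14),

$$
\int_0^T\theta|\hat\nu|\le C\int_{t_1}^T\theta e+C\|\theta\|_\infty\int_0^{t_1}e .
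$$

The two inequalities prove the lemma. ∎

For instantaneous synapses we also need a pointwise bound for constant shifts.

**Lemma 3.** *If $S$ is slow and $z\ge0$ is constant, then $\nu[S+z](T)-\nu[S](T)\ge-Cz\,\omega(T)$.*

**Proof.** Use (15) with $t'=T$, $\underline S=S$ and $\bar S=S+z$. Replace $S$ by the constant $S(T)$, the density $\underline m(t)$ by $m_{S(T)}$, and $\int_0^T$ by $\int_{-\infty}^T$. By (5) and (6), the resulting expression equals $F(S(T)+z)-F(S(T))\ge0$.

To bound the error, note that $0\le\hat p\le Cz$ and $|\hat p(s,t)-\hat p(s,T)|\le Cz|S(t)-S(T)|$. By (5), (8) and (13), the error is at most

$$
Cz\,\omega(T)+Cz\int_0^TK(T-t)\Big(1+\frac{T-t}\varepsilon\Big)^2\omega(t)\,dt .
$$

We conclude with (10). ∎

### 3.2 The non-linear case

**Proposition 1 (Comparison).** *Assume (A) or (B). Let $\delta>0$ and $\Omega'\subset\Omega$. Let $\underline S,\bar S$ be slow paths that coincide for $x\notin\Omega'$ and satisfy*

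$$
\delta\le R[\bar S]-R[\underline S]\le2\delta\qquad\text{for }t\ge0,\ x\in\Omega'.
$$

*Then $\underline S\le\bar S$.*

**Proof.** Put $D=\bar S-\underline S$ and $r=R[\bar S]-R[\underline S]$, so that $D=\mathbf 1_{\Omega'}(r+\hat X)$. We write $o(1)$ for quantities that tend to zero with $c_0$, uniformly in the paths and in $\delta,\varepsilon,\tau$ and time. Let $t_0=\varepsilon/\sqrt{c_0}$. For $\varepsilon>0$, the three numbers $t_0/\bar\tau$, $\varepsilon/t_0$ and $\omega(t_0/2)$ are $o(1)$.

*Step 1: the initial layer.* On $[0,t_0]$, estimate (11) gives $\sup|\hat X|\le o(1)\sup|D|$ in both regimes. Hence $\delta/2\le D\le3\delta$ on $[0,t_0]\times\Omega'$, and $|\hat N|\le C\delta$ on $[0,t_0]\times\Omega$.

Now let $T\ge t_0$ be such that $D\ge0$ on $[0,T]$. We shall prove that $\hat X(T)\ge-\delta/2$. Then $D(T)\ge\delta/2$ on $\Omega'$, and the proposition follows by continuity in time. If $\varepsilon=0$, then $\hat N\ge0$ and the claim is immediate. We therefore assume $\varepsilon>0$.

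*Step 2: the kernel.* By (12), both activities are at least $c$ for $t\ge t_0/2$. For $t_1\le T$ we have

$$
\hat w(t_1,x,y)=\gamma\int_0^{t_1}e^{-(t_1-t)}\big(\Gamma_1(t)\hat N(t,x)+\Gamma_2(t)\hat N(t,y)\big)\,dt,
$$

where $\Gamma_i$ is the mean of $\partial_iG$ on the segment joining the two pairs of activities. By (H2), $0\le\Gamma_i\le C$, and $\Gamma_i\ge c$ for $t\ge t_0$. By (13), the weights $\theta(t)=e^{-(t_1-t)}\Gamma_i(t)$ make the left-hand side of (14) at most $C(\varepsilon+\omega(t))\theta(t)$ on $[t_0,t_1]$. Lemma 2 and Step 1 give

$$
\hat w(t,x,y)\ge c\,(K_1*|\hat N|)(t,y)-Ct_0\delta\qquad\text{for }t\le T.
$$

Write $\hat Y=f+Z$, with $f=\int\hat w\,\underline N\,dy$ and $Z=\int\bar w\,\hat N\,dy$, and let $\Phi=K_1*\|\hat N\|_1$. Then

$$
f\ge-o(1)\delta\ \text{ on }[0,T],\qquad f(T,x)\ge c\,\Phi(T)-o(1)\delta .\tag{16}
$$

*Step 3: regime (A).* We have $|\partial_t\bar w|\le C$. We also have $\bar w\ge ct_0$ for $t\ge t_0$, because the learning term is at least $c$ after time $t_0/2$. For the weight $\theta(t)=K_\tau(T-t)\bar w(t,x,y)\le C/\tau$, the left-hand side of (14) is therefore at most $C(\varepsilon/\tau+\varepsilon/t_0)\theta(t)$. Lemma 2, integrated in $y$, gives $(K_\tau*Z)(T)\ge-Ct_0\delta/\tau$. Together with (16), this yields $\hat X(T)\ge-o(1)\delta$.

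*Step 4: regime (B).* Here $\hat X=f+Z$, and we must absorb the negative part of $Z$ into the gain $c\,\Phi(T)$ in (16).

Let $\Psi=\Phi+\delta$. For $t\le t'$ we have $\Psi(t)\le e^{t'-t}\Psi(t')$, and so $K*\Psi\le2\Psi$. Moreover $\|\hat w\|_1+\|f\|_1\le C\Phi$ and $|Z|\le C\|\hat N\|_1$. Thus

$$
\int\ell\,|D|\,dx\le C\Psi+C\kappa\|\hat N\|_1 .
$$

By (7), the finite number $Q=\sup_t\|\hat N\|_1/\Psi$ satisfies $Q\le C+C\kappa Q$. Hence $Q\le C$, and

$$
\|D\|_1+\|Z\|_\infty+\|\partial_t\hat w\|_1\le C\Psi .
$$

Let $t=T-u\ge0$. Using (13) for $\underline N$, we get

$$
\|f(T)-f(t)\|_1\le C\Psi(T)\big(ue^u+\omega(t)(1+u/\varepsilon)\big).
$$

The terms $r$ and $Z$ are bounded pointwise by $C\Psi$ on $\Omega'$. It follows that

$$
\int\ell\,|D(T)-D(t)|\,dy\le C\Psi(T)\big(\kappa e^u+ue^u+\omega(t)(1+u/\varepsilon)\big).\tag{17}
$$

At each position $y$, compare $\bar S$ with $\underline S+D(T,y)$ by (7), and compare the latter with $\underline S$ by Lemma 3. This gives

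$$
\hat N(T,y)\ge-C\omega(T)D(T,y)-C\ell(y)\int_0^TK(T-t)\,|D(T,y)-D(t,y)|\,dt .
$$

Multiply by $\bar w$, integrate in $y$, and use (17) and (10). We obtain

$$
Z(T,x)\ge-C\big(\kappa+\varepsilon+\omega(T)\big)\Psi(T)=-o(1)\big(\Phi(T)+\delta\big).
$$

With (16), this proves $\hat X(T)\ge-\delta/2$ for $c_0$ small. ∎

We shall use the comparison principle in the following form. It says that an approximate solution stays forever between two exact solutions with nearby inputs.

**Corollary 1.** *Assume (A) or (B). Then $S^h$ is non-decreasing in $h$. Let $C_1=3(1+X_\infty)$, and let $S$ be a slow path with $|R[S]-h|\le\delta$ for $x\in\Omega'$, where $|\Omega\setminus\Omega'|\le\delta$ and $h\pm C_1\delta\in[-1,2]$. Then*

$$
S^{h-C_1\delta}\le S\le S^{h+C_1\delta}\qquad\text{for }t\ge0,\ x\in\Omega'.
$$

*The same statement holds on any bounded time interval $[0,T]$.*

**Proof.** Monotonicity in $h$ is Proposition 1 with $\Omega'=\Omega$. For the upper bound, replace $S$ by $S^{h+C_1\delta}$ outside $\Omega'$. This changes neither $N$ on $\Omega'$ nor $w$ on $\Omega'\times\Omega'$, so it changes $R[S]$ on $\Omega'$ by at most $X_\infty\delta$. The difference of the residuals then lies between $2(1+X_\infty)\delta$ and $4(1+X_\infty)\delta$, and Proposition 1 applies. The lower bound is symmetric. The proof of Proposition 1 up to time $T$ uses nothing after that time. ∎

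## 4 Convergence to equilibrium

### 4.1 Generic convergence

**Theorem 2 (Long term behavior for arbitrary $\gamma$).** *Assume (H1)–(H3) and either (A) or (B). For every $h\in(0,1)$ outside a countable set, which may depend on the data, there is a stationary state $(n^*,N^*,S^*,w^*)$ such that $S^h(t,x)\to S^*(x)$ for a.e. $x$ and*

$$
E^h(t):=\|n(t)-n^*\|_1+\|N(t)-N^*\|_1+\|S^h(t)-S^*\|_1+\|w(t)-w^*\|_1\longrightarrow0 .
$$

*Moreover, for all $T\ge1$,*

$$
\int_0^1\sup_{t\ge T}E^h(t)\,dh\le C\,T^{-1/3}.\tag{18}
$$

Summing (18) over dyadic values of $T$ shows that, for a.e. $h$, $E^h(t)=O(t^{-\alpha})$ for every $\alpha<1/3$. Regime (A) puts no condition on $I$, so there the convergence holds for all but countably many real $h$.

The proof needs two lemmas. The first says that a dilation of time costs no more than a shift of the input.

**Lemma 4.** *For $h\in[0,1]$ and $1\le\mu\le1+c$,*

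$$
S^{h-C(\mu-1)}(t,x)\le S^h(\mu t,x)\le S^{h+C(\mu-1)}(t,x).\tag{19}
$$

*Consequently, for $0\le t<T$ and $x\in\Omega$,*

$$
\int_0^1|S^h(T,x)-S^h(t,x)|\,dh\le C\,\frac{T-t}T .\tag{20}
$$

**Proof.** Let $S=S^h$, with associated $N,w,X$. By Theorem 1, the path $\tilde S(t)=S(\mu t)$ is slow. We claim that

$$
|N[\tilde S](t)-N(\mu t)|\le C(\mu-1).
$$

For $\varepsilon=0$ the left-hand side vanishes. For $\varepsilon>0$, $N(\mu t)/g$ is the activity at time $t$ of a population that starts from $m((\mu-1)t)$ and receives the stimulation $u\mapsto S((\mu-1)t+u)$. This stimulation differs from $\tilde S(u)$ by at most $C(\mu-1)(t-u)/\varepsilon$. By (9), the initial densities differ by at most $C(\mu-1)t/\varepsilon$. The claim follows from (7).

The functions $\partial_tw$ and $\tau\partial_tX$ are bounded by $C$. Hence $w(\mu t)$ solves the equation of $w[\tilde S]$ up to a source bounded by $C(\mu-1)$. That equation is damped, so the two functions differ by at most $C(\mu-1)$ for all time. The same argument applies to $X(\mu t)$ and $X[\tilde S]$. Thus $|R[\tilde S]-h|\le C(\mu-1)$, and Corollary 1 gives (19).

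If $\mu=T/t\le1+c$, then both $S^h(T,x)$ and $S^h(t,x)$ lie between the outer terms of (19). The integral in $h$ of the difference of these terms telescopes and is at most $C(\mu-1)$. In the remaining case $(T-t)/T\ge c$, and (20) follows from $0\le X\le X_\infty$. ∎

For the second lemma we define

$$
a_T(h)=\int_\Omega\sup_{t\ge T}\,(S^h-I)\,dx,\qquad b_T(h)=\int_\Omega\inf_{t\ge T}\,(S^h-I)\,dx .
$$

These functions are bounded and non-decreasing in $h$. As $T\to\infty$ they have monotone limits $a_\infty\ge b_\infty$.

**Lemma 5.** *If $0\le h<h+\rho\le1$ and $T\ge C\rho^{-3}$, then*

$$
a_T(h)\le b_T(h+\rho)+\frac C{\rho^2T}.\tag{21}
$$

**Proof.** We first estimate the memory of the network. Let $S$ be a path, let $\Sigma(x)$ be bounded, and put $d=|S-\Sigma|$ and $N_\Sigma=gF(\Sigma)$. For $0<a\le b$ we have $K_b\le2K_{2b}$ and $K_a*K_{2b}\le2K_{2b}$. Since $\varepsilon/\lambda\le\bar\tau\le1$, estimate (7) gives successively

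$$
\begin{aligned}
\|n[S]-g\,m_\Sigma\|+|N[S]-N_\Sigma|&\le C\,(d+K*d+e^{-t}),\\
|w[S]-\gamma G(N_\Sigma(x),N_\Sigma(y))|&\le C\,K_2*\big(d(\cdot,x)+d(\cdot,y)\big)+Ce^{-t/2},\\
|X[S]-\mathcal X[\Sigma]|&\le C\,\big(k*d+k*\|d\|_1+\|d\|_1+e^{-t/2}\big).
\end{aligned}\tag{22}
$$

Here $k=K_2+K_{2\tau}$ in regime (A) and $k=K_2+K$ in regime (B), and the terms with $K$ are omitted if $\varepsilon=0$. The kernel $k$ is non-increasing and $\int_0^\infty(1+u)k(u)\,du\le C$.

For $h_1\in[0,1]$ set

$$
V(x)=\int_0^Tk(T-t)\,|S^{h_1}(T,x)-S^{h_1}(t,x)|\,dt .
$$

By (20), $\int_0^1\|V\|_1\,dh_1\le C/T$. We may therefore choose $h_1\in[h+\rho/3,\,h+2\rho/3]$ with $\|V\|_1\le C/(\rho T)$.

Consider the frozen path $S(t)=S^{h_1}(\min(t,T))$. It is slow, and $R[S]=h_1$ on $[0,T]$. Take $\Sigma=S^{h_1}(T)$ in (22). For $t\ge T$ we have $d(t)=0$, and $(k*d)(t)\le V$ because $k$ is non-increasing. Thus

$$
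|R[S](t,x)-h_1|=|X[S](t,x)-X[S](T,x)|\le C\big(V(x)+\|V\|_1+e^{-T/2}\big).
$$

Let $\Omega'=\{V\le c\rho\}$ with $c$ small. By Markov's inequality, $|\Omega\setminus\Omega'|\le C/(\rho^2T)$. If $T\ge C\rho^{-3}$ with $C$ large, Corollary 1 applies with $\delta=\rho/(3C_1)$. It gives

$$
S^h(t,x)\le S^{h_1}(T,x)\le S^{h+\rho}(t',x)\qquad\text{for all }t,t'\ge T,\ x\in\Omega'.
$$

Integrating in $x$ proves (21). ∎

**Proof of Theorem 2.** Letting $T\to\infty$ in (21) gives $a_\infty(h)\le b_\infty(h')$ whenever $h<h'$. Hence $a_\infty(h)=b_\infty(h)$ at every continuity point of the monotone function $b_\infty$, and so outside a countable set. For such $h$, $S^h(t,x)$ has a limit $S^*(x)$ for a.e. $x$, and

$$
\|S^h(t)-S^*\|_1\le a_T(h)-b_T(h)\qquad\text{for }t\ge T.
$$

Now use (22) with $\Sigma=S^*$. The last line shows that $S^*$ solves (4). The first two lines give

$$
\sup_{t\ge2T}E^h(t)\le C\big(a_T(h)-b_T(h)\big)+Ce^{-T/2}.
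$$

For large $T$, take $\rho=CT^{-1/3}$ in (21). Then

$$
\int_0^1(a_T-b_T)\,dh\le\int_0^{1-\rho}\big(b_T(h+\rho)-b_T(h)\big)\,dh+C\rho\le C\rho,
$$

which proves (18). ∎

### 4.2 Large inputs

Regime (B) contains the model of [16], with no added delay, when learning is slow and the input is large.

**Corollary 2.** *Assume (H1)–(H3) and that $\sup_s\partial_Sp(s,S)\to0$ as $|S|\to\infty$. Let $\tau=0$, $\varepsilon\le c_0$ and $I=MI_0$, where $I_0$ is bounded and $I_0\ne0$ a.e. For every $\gamma$, the conclusions of Theorem 2 hold once $M$ is large enough.*

**Proof.** By dominated convergence, $\kappa\to0$ as $M\to\infty$, while $c_0$ does not depend on $I$. ∎

This is not a weak interconnection regime, since $\gamma\|\ell\|_\infty$ may stay large near the zeros of $I_0$. Proposition 3 shows that convergence can then fail to be exponential.

## 5 Slow learning dynamics

A *solution* of (3) is a bounded function $S$ such that, with $N=gF(S)$ and $w$ obtained by integrating the last equation from $w_0$, the middle equation holds for a.e. $(t,x)$. Such solutions need not be unique. We select one by means of the solutions $S^h_{\varepsilon,\tau}$ of (1). The selection may depend on $X_0$, which determines the initial branch.

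**Theorem 3 (The limit system for arbitrary $\gamma$ and $I$).** *Assume (H1)–(H3). For each $h\in(0,1)$, system (3) has global solutions $S^h_-\le S^h_+$ such that, as $\tau+\varepsilon/\tau\to0$,*

$$
S^h_-\le\liminf S^h_{\varepsilon,\tau}\le\limsup S^h_{\varepsilon,\tau}\le S^h_+\qquad\text{for all }t>0,\ x\in\Omega.\tag{23}
$$

*For all $h$ outside a countable set, the following statements hold.*

1. *$S^h_-=S^h_+$ almost everywhere.*
2. *The solution $(n,N,S^h_-,w)$ converges to a stationary state as in Theorem 2, and (18) holds.*
3. *The approximation is uniform in time:*
$$
\sup_{t\ge0}\Big(\|w_{\varepsilon,\tau}(t)-w(t)\|_1+\int_t^{t+1}\big(\|n_{\varepsilon,\tau}-n\|_1+\|S^h_{\varepsilon,\tau}-S^h_-\|_1\big)\,dt'\Big)\longrightarrow0 .
$$

*If $\kappa\le c_0$, statement 3 also holds for $\tau=0$ and $\varepsilon\to0$.*

The main point is to compare different synaptic times. We do so by running a solution faster during its jumps.

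**Lemma 6.** *For $0\le h<h'\le1$, $T>0$ and $x\in\Omega$,*

$$
\limsup_{\tau\to0}S^h_{0,\tau}(T,x)\le\liminf_{\tau\to0}S^{h'}_{0,\tau}(T,x).
$$

**Proof.** For the solution $S=S^{h_1}_{0,\tau}$, let $v=\tau\partial_tX=Y-X$. Then $|v|\le X_\infty$ and

$$
\tau\partial_tv=-v+\tau\partial_tY,\qquad|\tau\partial_tY|\le C\tau+C\|v\|_1 .
$$

It follows that $\int_0^T\|v\|_\infty dt\le C\tau(1+T)+C\int_0^T\|v\|_1dt$. By (20) and Fatou's lemma, $\int_0^1\|v(t)\|_1\,dh_1\le C\min(1,\tau/t)$. Hence

$$
\int_0^1\!\int_0^T\|v\|_\infty\,dt\,dh_1\longrightarrow0\qquad\text{as }\tau\to0.
$$

Given a small $\delta>0$, fix $\tau$ and a value $h_1$ in the middle third of $[h,h']$ such that $\int_0^T\|v\|_\infty dt\le\delta^2$. The set $J=\{t\le T:\|v(t)\|_\infty>\delta\}$ has measure at most $\delta$. For $\tau'\le\tau$, let $\phi:[0,T']\to[0,T]$ be the inverse of

$$
t\mapsto\int_0^t\Big(\mathbf 1_{J^c}+\frac{\tau'}\tau\mathbf 1_J\Big).
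$$

Almost everywhere, $\phi'=\tau/\tau'$ on $\phi^{-1}(J)$ and $\phi'=1$ elsewhere. Moreover $\int_0^{T'}(\phi'-1)=T-T'\le\delta$.

The path $S\circ\phi$ is slow for the parameters $(0,\tau')$. The function $w\circ\phi$ solves the equation of $w[S\circ\phi]$ up to a source bounded by $C(\phi'-1)$, so the two differ by at most $C\delta$. Next,

$$
\big|\tau'\partial_t(X\circ\phi)+X\circ\phi-Y\circ\phi\big|=\Big(1-\frac{\tau'\phi'}\tau\Big)|v\circ\phi|\le\delta,
$$

because the first factor vanishes on $\phi^{-1}(J)$. The residual of $S\circ\phi$ for the parameters $(0,\tau')$ is therefore within $C\delta$ of $h_1$. By Corollary 1,

$$
S^{h_1-C\delta}_{0,\tau'}(T')\le S^{h_1}_{0,\tau}(T)\le S^{h_1+C\delta}_{0,\tau'}(T').
$$

Apply (19) with $\mu=T/T'$. If $\delta$ was chosen small enough in terms of $T$ and $h'-h$, we get

$$
S^h_{0,\tau'}(T)\le S^{h_1}_{0,\tau}(T)\le S^{h'}_{0,\tau'}(T)\qquad\text{for all }\tau'\le\tau .
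$$

The middle term does not depend on $\tau'$, and the lemma follows. ∎

**Proof of Theorem 3.** *Selection.* Set $U^h=\liminf_jS^h_{0,1/j}$ and

$$
S^h_-=\lim_{h'\uparrow h}U^{h'},\qquad S^h_+=\lim_{h'\downarrow h}U^{h'} .
$$

The path $S^h_{\varepsilon,\tau}$ is slow for the parameters $(0,\tau)$. By (12) and the bound $K_1*\omega+K_\tau*\omega\le C\varepsilon/\tau$, its residual for those parameters is within $C\varepsilon/\tau$ of $h$. By Corollary 1, it lies between $S^{h-C\varepsilon/\tau}_{0,\tau}$ and $S^{h+C\varepsilon/\tau}_{0,\tau}$. With Lemma 6 this proves (23).

Statement 1 holds at every continuity point of the monotone function $h\mapsto\iint e^{-t}U^h\,dx\,dt$. At such a point $S^h_{0,1/j}\to S^h_-$ a.e. By dominated convergence, the associated $N,w,Y$ converge in $L^1$ on bounded time intervals. The function $X=e^{-t/\tau}X_0+K_\tau*Y$ then has the same limit as $Y$, so $S^h_-$ solves (3). For any other $h$, the functions $S^h_\pm$ are bounded monotone limits of such solutions, and they solve (3) too.

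*Long term behavior.* Define $a_T,b_T$ from $S^h_-$; suprema and infima in $t$ of a Borel function are Lebesgue measurable in $x$. Let $S^h_j$ be the solutions along any sequence with $\tau+\varepsilon/\tau\to0$, and let $a_T^j,b_T^j$ be the corresponding quantities. For $h<h'$ we have $S^h_+\le S^{h'}_-$, so (23) and Fatou's lemma give

$$
a_T(h)\le\liminf_ja^j_T(h),\qquad\limsup_jb^j_T(h)\le b_T(h').\tag{24}
$$

The constants in (21) do not depend on $j$. Applying it with $\rho/2$ and using (24), we see that (21) holds for the limit system. When $\varepsilon=\tau=0$, the estimates (22) hold for every bounded $S$, with no condition on $\kappa$. The proof of Theorem 2 uses only (21) and (22), so it proves statement 2.

*Uniformity.* Let $h$ satisfy statement 1 and be a continuity point of $b_\infty$. For small $\rho$ and $T\ge C\rho^{-3}$, (21) and (24) give

$$
\limsup_j\,(a^j_T-b^j_T)(h)\le b_\infty(h+2\rho)-b_\infty(h-\rho)+\frac C{\rho^2T}.
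$$

The right-hand side is as small as we wish if we choose first $\rho$ and then $T$. For $t\ge T$,

$$
\|S^h_j(t)-S^h_-(t)\|_1\le(a^j_T-b^j_T)(h)+(a_T-b_T)(h)+\int_T^{T+1}\|S^h_j-S^h_-\|_1\,dt'.
$$

Combined with the convergence on bounded intervals, this gives $\sup_t\int_t^{t+1}\|S^h_j-S^h_-\|_1\,dt'\to0$. The bounds for $n$ and $w$ follow from (12) and the equation for $w$.

Finally let $\kappa\le c_0$. Estimate (11), with essential suprema, shows that $S^h_{0,0}$ is the only solution of (3). By (12), $d=\|S^h_{\varepsilon,0}-S^h_{0,0}\|_\infty$ satisfies

$$
d\le C\omega+C\kappa d+CK_1*(d+\omega).
$$

By Gronwall's lemma, $d(t)\to0$ for each $t>0$ as $\varepsilon\to0$. The preceding argument then applies with $S^h_{0,0}$ in place of $S^h_\pm$. ∎

## 6 Examples

The three examples concern the limit system (3), with $\Omega=(0,1)$ and $g=1$. Note that a rate $p=F(S)$ which does not depend on $s$ has stationary activity $F$.

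### 6.1 A selection is necessary

**Proposition 2.** *Let $p=F(S)$ be smooth and non-decreasing, with $F=1$ on $(-\infty,2]$ and $F=10$ on $[3,\infty)$. Let $G(a,b)=ab$, $\gamma=4$, $w_0=0$ and $I=0$. For every $h\in(0,1)$, system (3) has a continuum of global solutions, and no global solution is continuous in time.*

**Proof.** Gronwall's lemma, applied to $|S(t,x)-S(t,x')|$, shows that solutions do not depend on $x$. Thus $S=wF(S)+h$ and $w'=-w+4F(S)^2$. We may follow the branch $S=h+w$ until any time at which $3/10<w<1$, and follow $S=h+10w$ from then on. This gives a continuum of solutions.

A continuous solution starts from $S=h$. As long as $S\le3$ we have $w\le3$ and $w'\ge1$, so $S$ reaches first $2$ and then $3$ while $w$ increases. At these two times, however, $w=2-h>1$ and $w=(3-h)/10<1$. This is a contradiction. ∎

### 6.2 Discontinuous patterns and slow convergence

A smooth input can create an assembly of active neurons with a sharp boundary.

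**Proposition 3.** *Let $p$ satisfy (H1), and assume $\gamma(\inf F)^2F'(S_1)>1$ for some $S_1$. Let $G(a,b)=ab$, $w_0=X_0=0$ and $I=M(x-\frac12)$ with $M$ large. For every $h\in(0,1)$, the solution $S=S^h_-$ increases to a discontinuous stationary state $S^*$, and*

$$
\liminf_{t\to\infty}\,t^2\|S(t)-S^*\|_1>0 .
$$

**Proof.** With these initial data and $\varepsilon=0$, the contraction of Theorem 1 preserves paths that are non-decreasing in time. Hence $S^h_{0,\tau}$ and $S$ are non-decreasing in time, and $S$ has a limit $S^*$. Put

$$
a(x)=I(x)+h,\qquad\beta=\gamma\int F(S^*)^2dx,\qquad H(\sigma)=\sigma-\beta F(\sigma).
$$

Passing to the limit in (3) gives $H(S^*)=a$ a.e.

Since $H'(S_1)<0$, the maximum $a_c$ of $H$ on $(-\infty,S_1]$ is attained at some $S_c<S_1$. We have $H'(S_c)=0$, $a_c<S_c$ and $S_1-\gamma p_\infty^3\le a_c\le S_1$. For $M$ large, $a_c$ is therefore interior to the range of $a$. At positions where $a>a_c$, the equation $H(S^*)=a$ forces $S^*>S_1$.

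Let $u=a+\beta K_1*N$. From $N\le N^*$ we get $\int wN\,dy\le\beta K_1*N$, that is, $S\le u$. Hence, for a.e. $x$,

$$
\partial_tu\le a-H(u)\le a-a_c+C(u-S_c)^2,\qquad u(0)=a .
$$

Where $a\le a_c$, the constant $S_c$ is a supersolution, so $S^*\le S_c$. Thus $S^*$ is discontinuous at the point where $a=a_c$.

Now let $T$ be large and $0<\xi:=a-a_c\le1/(4CT^2)$. Then $S_c+2\xi t$ is a supersolution on $[0,T]$, so $S(T)\le S_c+O(1/T)$, while $S^*>S_1$. These positions have measure $1/(4CMT^2)$, which proves the lower bound. ∎

If $p$ also saturates as in Corollary 2, this example lies in regime (B) for large $M$. The solution is then continuous in $x$ at all times, and its orbit is not precompact in the uniform norm.

### 6.3 Exceptional inputs exist

**Proposition 4.** *There are data satisfying (H1)–(H3) for which, at $h=\frac12$, system (3) has a unique solution, and this solution is periodic and non-constant.*

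**Proof.** Take a smooth $p=F(S)$ satisfying (H1), with $F(S)=S$ on $[\frac12,6]$. Split $\Omega$ into five equal intervals and consider data that are constant on them. For $i\in\{1,\dots,5\}$, let $i^+$ be its cyclic successor.

Choose smooth non-decreasing functions $\chi\ge0$ and $\zeta$. We require that $\chi'=0$ outside $[-1,1]$, $\chi'(0)=1$, $\zeta=0$ near $0$ and $\zeta(\pm1)=\pm10$. For small $\alpha>0$, let

$$
G(a,b)=\alpha(a+b)+\alpha\sum_{i=1}^5\frac5{i^+}\,\chi\Big(\frac{b-i^++\zeta(a-i)}\alpha\Big).
$$

This rule satisfies (H2) and is $O(\alpha)$ on bounded sets. For $j,l\in\{1,\dots,5\}$, the value $G(j,l)$ is a fixed multiple of $\alpha$, and

$$
\partial_1G(j,l)=\alpha,\qquad\partial_2G(j,l)=\alpha+\frac5l\mathbf 1_{\{l=j^+\}} .
$$

Define the input by $I_j+h=j-\frac\gamma5\sum_lG(j,l)\,l$. Then $N_j=j$, $w_{jl}=\gamma G(j,l)>0$ is a stationary state.

Let $\gamma\le4$ and $w_0=O(\alpha)$. Every solution has $w=O(\alpha)$, so the equation for $S$ is a contraction and the solution is unique. The system reduces to a smooth differential equation for $w\in\mathbb R^{25}$. Its Jacobian at the stationary state is a smooth function of $(\gamma,\alpha)$ up to $\alpha=0$, where the linearized system is

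$$
\hat w_{jl}'=-\hat w_{jl}+\frac{5\gamma}l\mathbf 1_{\{l=j^+\}}\hat N_l,\qquad\hat N_j=\frac15\sum_ll\,\hat w_{jl}.
$$

In particular $\hat N_j'=-\hat N_j+\gamma\hat N_{j^+}$. The eigenvalues are $-1$, with multiplicity $20$, and the five numbers $-1+\gamma z$ with $z^5=1$.

At $\gamma=1/\cos(2\pi/5)<4$, a simple pair of non-zero eigenvalues crosses the imaginary axis with non-zero speed, and no other eigenvalue lies on that axis. Such a crossing persists for small $\alpha>0$. Under these conditions, the Hopf bifurcation theorem [5] provides non-constant periodic orbits arbitrarily close to the stationary state, for suitable nearby values of $\gamma$. We take $w_0$ on one of them. ∎

## 7 Perspectives

Our results do not cover instantaneous synapses with $\varepsilon>0$ and large $\kappa$. The population dynamics can then oscillate even without learning [12, 15], so a different limit system should be expected. Inhibitory rates, learning rules that are not monotone, and threshold rates $p_\infty\mathbf 1_{\{s>\sigma(S)\}}$ also lie outside (H1)–(H2).

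We do not claim that the exponent $1/3$ in (18) is optimal. By Proposition 3 and Fatou's lemma, the best exponent is at most $2$. It would also be interesting to know whether exceptional inputs without convergence exist for the Hebbian rule itself, since the rule in Proposition 4 is not symmetric.
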